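\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{defi}[theor]{Definition}
\newtheorem{lemma}[theor]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fb}{\overline{\mathbb{F}}_p}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\begin{center}
{\Large A staircase for the size of universal sampling sets\\
in finite vector spaces of large dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
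In this paper we study how few points of $\F_p^r$, $p$ prime, determine from exact samples every function with at most $t$ non-zero Fourier coefficients. Suppose that $r\geq t$ and $p^k\leq t\leq p^{k+1}/(C\log^{25}(2t))$, where $C$ is an absolute constant. We prove that, up to a factor $O(\log^5(pt))$, the minimum is $p^kr$ for arbitrary sets and $p^{k+1}r$ for unions of linear subspaces. So it hardly depends on $t$ throughout this range. For $k=0$ and every $r$ the minimum for arbitrary sets is $r+t$, up to the same factor. These upper bounds come from random sets. We also give explicit sets: if $p>r(2t-1)$, then any $r(2t-1)+1$ points of the curve $(u,u^2,\ldots,u^r)$ suffice.
\end{abstract}

\section{Introduction}

Compressive sensing asks how many values of a function are needed to identify it, given that it is a linear combination of only $t$ characters. A set of points whose values always suffice is called a \emph{universal sampling set}. For a group of prime order the answer is classical. By Chebotar\"ev's theorem all minors of the Fourier matrix are non-zero, so any $2t$ points will do \cite{Fr,Tao}.

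In $\F_p^r$ the choice of the points matters. Morotti \cite{Mo} constructed explicit unions of linear subspaces of size $O(pt^2r^2)$, together with stable reconstruction algorithms. For $p=2$, Cheraghchi and Indyk \cite{CI} lowered the exponent of $t$ to $1+\alpha$ for any $\alpha>0$. Random sets of size $O(tr\log(p)\log^2(2t))$ have the restricted isometry property \cite{HR} and are therefore universal. Recent randomized algorithms such as \cite{CL} treat one signal at a time and also use at least of order $tr$ samples. In fact all published upper bounds that we know have order at least $tr$, which is the number of coordinates of the unknown frequencies. Lower bounds come from affine blocking sets \cite{BS,Ja}. They have order $tr$ when $t$ is a power of $p$, but they do not increase between two consecutive powers.

This paper shows that in large dimension the lower bounds give the right answer. Fix $\alpha>0$, let $t=\lceil p^\alpha\rceil$ and $r\geq t$, and let $p\to\infty$. Then the smallest universal sampling set has size
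\[r\,p^{\lfloor\alpha\rfloor+o(1)}.\]
Among unions of linear subspaces the smallest size is $r\,p^{\lfloor\alpha\rfloor+1+o(1)}$. The precise statement, with logarithmic factors, is Theorem \ref{tstair}. When $t\log^{25}(2t)$ is at most a small multiple of $p$, no assumption on $r$ is needed, and the smallest universal sampling set has size $r+t$ up to logarithmic factors. At $t=p$ every universal union of linear subspaces has at least $t^2(r-1)/5$ points. So for the first type of set used in \cite{Mo} the quadratic bottleneck cannot always be avoided.

The main tool is Theorem \ref{tstruct}, on short exponential sums that vanish to high $(1-e^{2\pi i/p})$-adic precision on a variety. It resembles Ax's theorem \cite{Ax} and is proved with derivations. A direct Wronskian argument loses precision quadratically in the number of terms. We obtain an almost linear loss, which is what allows $t$ to come within a logarithmic power of $p^{k+1}$.

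We also extend Chebotar\"ev's theorem to polynomial phases (Theorem \ref{tcurve}). For $p>r(2t-1)$ this gives explicit universal sampling sets of size $r(2t-1)+1$ on a moment curve. Such curves supply the directions of the subspaces in \cite{Mo}. The whole curve was used as a sampling set by Xu \cite{Xu}, through Weil's bound, which requires $p$ to be at least of order $t^2r^2$.

Our results concern exact samples only, and we give no fast reconstruction algorithm. The sets behind the staircase are random. The staircase is visible only when $p$ is larger than a fixed power of $\log(2t)$. See Section \ref{sremarks} for more on these restrictions.

\section{Notation}

Let $p$ be a prime, let $r,t\geq1$ be integers, and put $G:=\F_p^r$ and $\omega:=e^{2\pi i/p}$. Logarithms are in base $2$, and $\Ent$ is Shannon entropy. We write $W\leq U$ for a linear subspace, and $\dim S$ for the dimension of the affine span of $S\subseteq G$.

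A function $f:G\to\C$ is \emph{$t$-sparse} if $f(x)=\sum_{y\in S}a_y\omega^{x\cdot y}$ with $|S|\leq t$. A set $\Omega\subseteq G$ is \emph{universal} if any two $t$-sparse functions which agree on $\Omega$ are equal. Equivalently, no non-zero $2t$-sparse function vanishes on $\Omega$. Let $M(p,r,t)$ be the least size of a universal set, and $M_0(p,r,t)$ the least size of one which is a union of linear subspaces.

For $1\leq\nu\leq p-1$ let $R_\nu:=\F_p[\eps]/(\eps^\nu)$. The \emph{order} of a family of elements of $R_\nu$ is the largest $v\leq\nu$ such that $\eps^v$ divides all of them. The family is \emph{primitive} if its order is $0$, that is, if it contains a unit. For $z$ in a commutative $\F_p$-algebra put $\exp(\eps z):=\sum_{j<\nu}\eps^jz^j/j!$. Modulo $\eps^\nu$ this obeys the usual rules for products and for derivatives in $z$. The following reduction underlies the proofs of Chebotar\"ev's theorem in \cite{Fr,Tao}.

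\begin{lemma}\label{lred}
Consider a system of equations $\sum_{y\in B}a_y\omega^{x\cdot y}=0$, for various $B\subseteq S$ and $x\in G$. If it has a non-zero solution in $\C^S$, then the system $\sum_{y\in B}a_y\exp(\eps\,x\cdot y)=0$ has a primitive solution in $R_\nu^S$.
\end{lemma}

\begin{proof}
There is a non-zero solution in $\Z[\omega]^S$. After division by a power of $1-\omega$, some entry is not divisible by $1-\omega$. The minimal polynomial of $\omega$ is $(X-1)^{p-1}$ modulo $p$, so $\omega\mapsto\exp(\eps)$ defines a homomorphism $\Z[\omega]\to R_\nu$. It sends that entry to a unit, because $\Z[\omega]/(1-\omega)=\F_p$.
\end{proof}

\section{Sizes of the sampling sets}

The table compares the sets of this paper with earlier ones.

\vspace{6pt}
\noindent
{\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
&Assumptions&Size&Explicit\\
\hline
\cite{Mo}&none&$O(pt^2r^2)$&yes\\
\hline
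\cite{CI}&$p=2$, $\alpha>0$ fixed&$t^{1+\alpha}r^{O(1)}$&yes\\
\hline
\cite{DKP}&$r$ fixed&$O(t\log^{r-1}(2t))$&yes\\
\hline
\cite{HR}&none&$O(tr\log(p)\log^2(2t))$&no\\
\hline
Theorem \ref{tcurve}&$p>r(2t-1)$&$r(2t-1)+1$&yes\\
\hline
Theorem \ref{tmain}&$p^{k+1}\geq Ct\log^{25}(2t)$&$O(p^k(r+t)\log^5(pt))$&no\\
\hline
\end{tabular}}
\vspace{6pt}

The last line is to be measured against the next theorem. Its bounds for $M$ are well known and are included for completeness.

\begin{theor}\label{tlower}
We have $M(p,r,t)\geq\max\{r+1,\min\{2t,p^r\}\}$. If $0\leq k<r$ and $p^k\leq t$, then
\[M(p,r,t)\geq\tfrac12p^k(r-k),\qquad M_0(p,r,t)\geq\tfrac15p^{k+1}(r-k).\]
\end{theor}

\begin{proof}
Let $\Omega$ be universal. Any $\min\{2t,p^r\}$ characters are linearly independent on $\Omega$. Also $\Omega$ lies in no affine hyperplane $x\cdot y=c$, since otherwise $\omega^{x\cdot y}-\omega^c$ would vanish on it. So $|\Omega|\geq r+1$, and if $\Omega$ is a union of linear subspaces then it contains $r$ lines through $0$. This proves the first claim and the case $k=0$.

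Let $k\geq1$ and $d:=r-k+1$. The indicator function of an affine subspace of codimension $k$ is $p^k$-sparse, so $\Omega$ meets every such subspace. A set meeting all affine hyperplanes of $\F_p^d$ has more than $d(p-1)$ points \cite{BS,Ja}. Applying this in $p^{k-1}$ parallel affine subspaces of dimension $d$ gives the bound for $M$.

Now let $\Omega$ be a union of linear subspaces. By averaging, some $U\leq G$ of dimension $d$ contains at most $|\Omega|/p^{k-1}$ non-zero points of $\Omega$. Say that they lie on $m$ lines through $0$. Distinct linear hyperplanes of $U$ contain distinct sets of these lines, as the difference of their indicator functions is $2t$-sparse on $G$. There are at least $p^{d-1}$ hyperplanes, and a random one contains a given line with probability less than $1/p$. Subadditivity of entropy gives $(d-1)\log p\leq(m/p)\log(ep)$, so $m\geq\frac25p(d-1)$. Hence $|\Omega|\geq p^{k-1}(p-1)m\geq\frac15p^{k+1}(r-k)$.
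\end{proof}

\section{Construction of the sampling sets}\label{sconstr}

We begin with the explicit sets. Put $h_r:=1+\frac12+\ldots+\frac1r$, and call $i-m/r$ the \emph{$r$-weight} of the monomial $\eps^iX^m$.

\begin{lemma}\label{lcurve}
Let $P_1,\ldots,P_s\in\F_p[X]$ be distinct polynomials of degree at most $r$ without constant term. Let $(s-1)h_r<\nu\leq p-1$, let $a\in R_\nu^s$ be primitive, and put $F:=\sum_ja_j\exp(\eps P_j)\in R_\nu[X]$. Then $F\neq0$, the least $r$-weight of a monomial of $F$ is at most $(s-1)(h_r-1)$, and it is attained by a monomial with $m\leq r(s-1)$.
\end{lemma}

\begin{proof}
We use induction on $r$. Put $z:=\eps X^r$ and group the $P_j$ by their coefficient $\lambda$ of $X^r$. Then $F=\sum_\lambda F_\lambda\exp(\lambda z)$, where $F_\lambda$ is a sum of the same kind with $s_\lambda$ polynomials of degree at most $r-1$. Let $w$ be the least $r$-weight of a monomial in any $F_\lambda$, and choose $\mu$ such that the coefficients $a_j$ in $F_\mu$ include a unit. We claim that $w\leq(s_\mu-1)(h_r-1)$, and that every monomial of $r$-weight $w$ in $F_\lambda$ has $m\leq r(s_\lambda-1)$.

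For $r=1$ this is clear, since each $F_\lambda$ lies in $R_\nu$. For $r\geq2$ the $r$-weight exceeds the $(r-1)$-weight by $m/(r(r-1))$, so the bound on $w$ follows from the inductive hypothesis for $F_\mu$. Suppose that $F_\lambda$ has a monomial of $r$-weight $w$, and let $v$ be the order of its coefficients $a_j$. The monomials of the exponentials have non-negative weight, so $v\leq w$. Either $v=0$, or $\lambda\neq\mu$ and $v\leq(s_\mu-1)h_r$. In both cases $\nu-v>(s_\lambda-1)h_{r-1}$. The inductive hypothesis for $\eps^{-v}F_\lambda$ over $R_{\nu-v}$ gives a monomial of $F_\lambda$ of least $(r-1)$-weight with $m\leq(r-1)(s_\lambda-1)$. Any monomial with larger $m$ has larger $r$-weight than this one. This proves the claim.

The monomials of $r$-weight $w$ are $\eps^{i_0}X^{m_0}z^j$, $j\geq0$, for certain $i_0\geq0$ and $0\leq m_0<r$. So the part of $F$ of weight $w$ is
\[\eps^{i_0}X^{m_0}\sum_\lambda q_\lambda(z)\exp(\lambda z),\]
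where we sum over the non-zero polynomials $q_\lambda\in\F_p[z]$ only. By the claim $m_0+r\deg q_\lambda\leq r(s_\lambda-1)$. Hence $e:=\sum_\lambda(\deg q_\lambda+1)$ satisfies $m_0+re\leq rs$, and in particular $e\leq\nu$.

The coefficient of $z^j$ in $z^l\exp(\lambda z)$ is $\frac{l!}{j!}\binom jl\lambda^{j-l}$. The square matrix of the numbers $\binom jl\lambda^{j-l}$, with $j<e$ and $l\leq\deg q_\lambda$, is a confluent Vandermonde matrix and so is invertible. Thus some $z^j$ with $j<e$ has a non-zero coefficient in the sum. The corresponding monomial has $m=m_0+rj\leq r(s-1)$ and $i=w+m/r\leq(s-1)h_r<\nu$. So it occurs in $F$, and $F$ has no monomial of smaller weight.
\end{proof}

\begin{theor}\label{tcurve}
If $f\neq0$ is $s$-sparse, then $f(u,u^2,\ldots,u^r)=0$ for at most $r(s-1)$ values $u\in\F_p$. In particular, if $p>r(2t-1)$, then any $r(2t-1)+1$ points of this curve form a universal set.
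\end{theor}

The first bound is attained whenever $r$ divides $p-1$ and $r(s-1)<p$. Indeed one can take the product of $\omega^{x_r}-\omega^c$ over $s-1$ distinct non-zero $r$-th powers $c$.

\begin{proof}
For $r=1$ this is Chebotar\"ev's theorem. We may assume that $r,s\geq2$ and $r(s-1)<p$, so that $(s-1)h_r<p-1$. Lemma \ref{lred} with $\nu=p-1$ gives a sum $F$ as in Lemma \ref{lcurve} which vanishes at all the values $u$ in question. Let $\eps^iX^m$ be the monomial provided by that lemma. Let $i'\leq i$ be least such that the coefficient $g\in\F_p[X]$ of $\eps^{i'}$ in $F$ is non-zero. Since $i'-\deg(g)/r\geq i-m/r$, we have $\deg g\leq m\leq r(s-1)$. All the values $u$ are roots of $g$.
\end{proof}

We now define the random sets. The next three sections prove that they are universal.

\begin{defi}\label{dset}
Put $\ell:=\lfloor\log(2t)\rfloor+1$, so that $2t<2^\ell$. Let $k\geq0$ be least with $p^{k+1}\geq2^{52}\ell^{25}t$, and let $n:=\lceil C_0\ell^4(r+t)\log(pt)\rceil$ for a large absolute constant $C_0$. Choose linear maps $\pi_i:G\to\F_p^k$ and points $b_i\in G$, $1\leq i\leq n$, uniformly and independently. Set
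\[\Omega:=\bigcup_{i=1}^n\big(b_i+\im\pi_i^\top\big).\]
\end{defi}

\section{Preliminaries on exponential sums}

In this section $V\subseteq\Fb^{\,r}$ is an irreducible variety of codimension $c<2^\ell$, and $x\in\Fb(V)^r$ is its vector of coordinate functions. We will differentiate exponential sums along $V$. The first two lemmas select directions whose derivatives can be prescribed quite freely. The third shows that polynomials in these directions are nearly as plentiful as polynomials in all directions of a suitable ambient space.

\begin{defi}
A \emph{frame} consists of a field $K\supseteq\Fb(V)$, a $K$-vector space $\cD$ of derivations of $K$ closed under commutators, and a subspace $A\leq K^r$. We require that $D\mapsto Dx$ is injective on $\cD$, that its image $T$ lies in $A$, and that $DA\subseteq A$ for all $D\in\cD$.

Let $N\leq A^*$ be the annihilator of $T$. The \emph{rank} of $\xi\in N$ is the rank of the form $(D,v)\mapsto\xi(Dv)$ on $\cD\times T$. A subspace $0\neq N'\leq N$ is \emph{degenerate} if all its elements have rank at most $4\ell\dim N'$.
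\end{defi}

Derivations act on vectors coordinatewise. Since $\xi(v)=0$, the expression $\xi(Dv)$ is $K$-linear in each of $\xi$, $D$ and $v$. Derivations act on $A^*$ by $(D\xi)(v):=D(\xi(v))-\xi(Dv)$, and this action respects commutators. The next proof adapts the classical fact that contact loci of tangent hyperplanes are linear (see \cite{GH}).

\begin{lemma}\label{lframe}
There is a frame with $\dim N\leq c$ and $\codim A\leq8\ell c$ which has no degenerate subspace.
\end{lemma}

\begin{proof}
Call a frame admissible if $\codim A+8\ell\dim N\leq8\ell c$. One example is $K=\Fb(V)$ with all its derivations over $\Fb$ and with $A=K^r$. Here $\dim\cD=r-c$, as $\Fb$ is perfect. Consider the admissible frames with $\dim N$ least. Suppose that one of them has a degenerate subspace, and choose the frame and the subspace so that the dimension $s$ of the subspace is largest. Let $\xi_1,\ldots,\xi_s$ be a basis of it.

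Adjoin indeterminates $\lambda_1,\ldots,\lambda_s$ to $K$, extend each $D\in\cD$ by $D\lambda_j=0$, and extend scalars in $\cD$ and $A$. This is again an admissible frame, with the same dimensions, and we keep the same letters for it. The vector $\xi:=\sum_j\lambda_j\xi_j$ has rank at most $4\ell s$, since the original field is infinite. Let $\cE$ be spanned by $\cD$ and the $\partial/\partial\lambda_j$. It is closed under commutators, preserves $A$, and satisfies $\cE x=T$. Put
\[Z:=\cE\xi\leq A^*,\qquad\rho:=\dim Z,\qquad\cD':=\{D\in\cE:D\xi=0\}.\]
Then $\cD'$ has codimension $\rho$ in $\cE$ and is closed under commutators. It preserves $Z$, because $DE\xi=[D,E]\xi$ for $D\in\cD'$ and $E\in\cE$.

Let $s':=\dim(Z\cap N)$. Restricting elements of $Z$ to $T$ shows that $\rho=\rank\xi+s'\leq4\ell s+s'$. For $\zeta\in Z\cap N$ we have
\[\rank\zeta\leq\dim\cE\zeta\leq\rho+\dim\cD'\zeta\leq2\rho.\]
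If $s'\geq4s$, then $2\rho\leq(2\ell+2)s'\leq4\ell s'$. So $Z\cap N$ would be degenerate, against the choice of $s$. Hence $s'<4s$ and $\rho\leq8\ell s$.

Let $A'\leq A$ be the annihilator of $Z$. It is preserved by $\cD'$, since $Z$ is. For $D\in\cD'$ and $E\in\cE$, the relation $\xi(\cE x)=0$ gives
\[(E\xi)(Dx)=-\xi(EDx)=-\xi(DEx)=(D\xi)(Ex)=0,\]
so $\cD'x\subseteq A'$. If $D\in\cD'$ and $Dx=0$, then $D=\sum_j\mu_j\,\partial/\partial\lambda_j$ with $\sum_j\mu_j\xi_j=0$, so $D=0$. Thus $\cD'$ and $A'$ form a frame, with $\dim\cD'=\dim T+s-\rho$ and $\dim A'=\dim A-\rho$. In passing to it, $\dim N$ drops by $s$ and $\codim A$ grows by at most $8\ell s$. So it is admissible, which contradicts minimality.
\end{proof}

Fix a frame as in Lemma \ref{lframe} for the rest of this section.

\begin{lemma}\label{lflag}
There are subspaces $T=T_0\leq T_1\leq\ldots\leq T_\ell=A$ with the following property. For each $1\leq i\leq\ell$ there are $e_1,\ldots,e_{2\ell}\in T$ such that, for every index $\alpha$ and every $z\in T_i$, some $D\in\cD$ satisfies
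\begin{equation}\label{eflag}
De_\alpha\in z+T_{i-1},\qquad De_\gamma\in T_{i-1}\quad(\gamma\neq\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Given $T_{i-1}$, let $N_{i-1}\leq N$ be its annihilator. For $e\in T^{2\ell}$ let $\Phi_e:N_{i-1}^{2\ell}\to\cD^*$ send $(\xi_\alpha)$ to the functional $D\mapsto\sum_\alpha\xi_\alpha(De_\alpha)$. This depends linearly on $e$. Choose $e$ with $\rank\Phi_e$ largest. As in \cite{Fl}, we then have $\Phi_{e'}(\ker\Phi_e)\subseteq\im\Phi_e$ for all $e'$, since otherwise $\Phi_{e+\mu e'}$ would have larger rank for all but finitely many $\mu\in K$.

Let $N_i$ be spanned by all components of vectors in $\ker\Phi_e$, and let $T_i$ be its annihilator. Taking $e'$ with a single non-zero entry, we see that for $\xi\in N_i$ and $v\in T$ the functional $D\mapsto\xi(Dv)$ lies in $\im\Phi_e$. So $\rank\xi\leq2\ell\dim N_{i-1}$. As $N_i$ is not degenerate, $\dim N_i\leq\frac12\dim N_{i-1}$. Since $\dim N<2^\ell$, we get $T_\ell=A$.

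The transpose of $\Phi_e$ maps $D$ to $(De_\alpha)_\alpha\in(A/T_{i-1})^{2\ell}$. Its image is the annihilator of $\ker\Phi_e$, which contains $(T_i/T_{i-1})^{2\ell}$. This gives \eqref{eflag}.
\end{proof}

For $B\subseteq G$, view $v\in A$ as the function $y\mapsto v\cdot y$ on $B$. Derivations kill $\F_p$, so $D(v\cdot y)=(Dv)\cdot y$. Products of spaces of functions mean spans of products. For $U\leq A$ let $\cP_j(U,B)\leq K^B$ be spanned by the products of at most $j$ elements of $U$, including the empty product $1$. For $j<0$ it is $0$.

\begin{lemma}\label{lgap}
Let $h:=\ell(\ell-1)$. If $|B|<2^\ell$, then
\[g(B):=\sum_{j\geq0}\big(\dim\cP_j(A,B)-\dim\cP_j(T,B)\big)\leq h^2|B|.\]
\end{lemma}

The first step of the proof is a differential analogue of the theorem of Eakin and Sathaye \cite{ES}.

\begin{proof}
We use induction on $|B|$, so let $B\neq\emptyset$. We first show that
\begin{equation}\label{ereduce}
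A^{h+1}\subseteq TA^h.
\end{equation}
Fix $i$, the corresponding vectors $e_\alpha$, and $z_1,\ldots,z_\ell\in T_i$. There are $\binom{2\ell}{\ell}>|B|$ products of $\ell$ functions $e_\alpha$ with distinct indices, so they satisfy a linear relation. After renumbering and scaling, $e_1\cdots e_\ell$ has coefficient $1$ in it. For $\alpha\leq\ell$ let $D_\alpha$ satisfy \eqref{eflag} for $\alpha$ and $z_\alpha$. Apply $D_1\cdots D_\ell$ to the relation and expand by Leibniz' rule. A term in which some $e_\gamma$ is not differentiated lies in $TA^{\ell-1}$. In every other term each of the $\ell$ factors is differentiated exactly once. By \eqref{eflag} we obtain
\[z_1\cdots z_\ell\in TA^{\ell-1}+T_{i-1}T_i^{\ell-1}.\]
Call the least $i$ with $v\in T_i$ the height of $v$. Among $h+1$ vectors of positive height, $\ell$ have the same height. So \eqref{ereduce} follows by induction on the sum of the heights of the factors.

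Next we construct, for $0\leq i\leq\ell$, a function $P_i\neq0$ on $B$ with
\[P_i\in\cP_{i(\ell-1)}(T,B),\qquad P_iT_i\subseteq\cP_{i(\ell-1)+1}(T,B).\]
Take $P_0:=1$. Given $P_{i-1}$, let $F\neq0$ be a multilinear polynomial over $K$ of least degree such that $F(e):=F(e_1,\ldots,e_{2\ell})$ vanishes on the support of $P_{i-1}$. Then $1\leq\deg F\leq\ell$ by the relation above. Choose $\alpha$ with $\partial_\alpha F\neq0$ and put $P_i:=P_{i-1}\,\partial_\alpha F(e)$. By minimality $P_i\neq0$. For $z\in T_i$ take $D$ as in \eqref{eflag}, and let $F^D$ be obtained by applying $D$ to the coefficients of $F$. Then
\[P_{i-1}\Big(F^D(e)+\sum_\gamma\partial_\gamma F(e)\,De_\gamma\Big)=0.\]
Hence $P_iz$ lies in $P_{i-1}\cP_\ell(T,B)+P_{i-1}T_{i-1}\cP_{\ell-1}(T,B)$, which is contained in $\cP_{i(\ell-1)+1}(T,B)$.

Put $Q:=P_\ell^h$. By \eqref{ereduce}, $\cP_j(A,B)$ is spanned by products of at most $j$ factors, of which at most $h$ are outside $T$. Pairing each of these with a factor $P_\ell$ gives $Q\,\cP_j(A,B)\subseteq\cP_{j+h^2}(T,B)$. Let $B_1\neq\emptyset$ be the support of $Q$ and $B_2:=B\setminus B_1$. Restriction to $B_2$ gives
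\begin{align*}
\dim\cP_j(T,B)&\geq\dim\cP_j(T,B_2)+\dim\cP_{j-h^2}(A,B_1),\\
\dim\cP_j(A,B)&\leq\dim\cP_j(A,B_2)+\dim\cP_j(A,B_1).
\end{align*}
Subtract and sum over $j$. The terms with $B_1$ telescope, so $g(B)\leq g(B_2)+h^2|B_1|$.
\end{proof}

\begin{theor}\label{tstruct}
For every irreducible $V\subseteq\Fb^{\,r}$ of codimension $c<2^\ell$ there is $W\leq G$ with $\dim W\leq8\ell c$ and the following property. Let $B\subseteq G$ with $|B|<2^\ell$, let $\ell^4|B|<\nu\leq p-1$ and $a\in R_\nu^B$. If $\sum_{y\in B}a_y\exp(\eps\,x\cdot y)$ vanishes on $V$ modulo $\eps^\nu$, then for every coset $L$ of $W$ the sum over $B\cap L$ vanishes on $V$ modulo $\eps^{\nu-\ell^4|B|}$.
\end{theor}

Note that $W$ does not depend on $B$ or on $a$.

\begin{proof}
Let $W$ consist of the $y\in G$ orthogonal to $A$. Then $\dim W\leq\codim A\leq8\ell c$. Suppose that $B$ meets $s$ cosets of $W$. Since $A$ separates these cosets, $\cP_{s-1}(A,B)$ is the space of all functions constant on them. Choose a basis $m_1',\ldots,m_s'$ of this space adapted to the filtration $\cP_j(A,B)$, with degrees $d_i'\leq s-1$. As $g(B)$ is finite, the filtration $\cP_j(T,B)$ exhausts the same space. Choose a basis $m_1,\ldots,m_s$ adapted to it, where $m_i$ has degree $d_i$ and is a product of $d_i$ elements of $T$. Then $\sum d_i-\sum d_i'=g(B)$.

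Put $u_y:=a_y\exp(\eps\,x\cdot y)$. Call $\phi\in K[\eps]^B$ a relation if $\sum_y\phi(y)u_y=0$ modulo $\eps^\nu$. By assumption $1$ is a relation. If $\phi$ is one and $D\in\cD$, then so is
\[\nabla_D\phi:=D\phi+\eps\,(Dx)\phi,\]
where $D\eps=0$. Write $m_i=(D_1x)\cdots(D_{d_i}x)$ and put $\phi_i:=\nabla_{D_1}\cdots\nabla_{D_{d_i}}1$. This is a polynomial in $\eps$ with leading term $\eps^{d_i}m_i$. Since $\cD$ preserves $A$, its coefficient of $\eps^j$ lies in $\cP_j(A,B)$. Hence
\[\phi_i=\sum_jE_{ij}\,\eps^{d_j'}m_j'\]
for a matrix $E$ over $K[\eps]$. The determinant of the $\phi_i$ in the basis $m_j'$ has degree exactly $\sum d_i$. So $\det E$ is non-zero of degree $g(B)$, and is not divisible by $\eps^{g(B)+1}$.

By Cramer's rule, $\eps^{s-1}\det E$ times the indicator function of $B\cap L$ is a relation. Therefore $\sum_{y\in B\cap L}u_y$ is $0$ modulo $\eps^{\nu-g(B)-s+1}$. By Lemma \ref{lgap}, $g(B)+s\leq\ell^4|B|$. The coefficients of this sum are polynomials in $x$, and those which are $0$ in $K$ vanish on $V$.
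\end{proof}

\section{Preliminaries on random subspaces}

The following lemma is a form of the discrete Brascamp--Lieb inequality \cite{CDKSY}. Its entropy form was applied to list recovery in \cite{BCDZ}. We include the proof.

\begin{lemma}\label{lBL}
Let $W_1,\ldots,W_n\leq U\leq G$ and $\lambda>0$ satisfy $\sum_i\dim W_i\leq\lambda\dim U$. There is $W\leq U$ with $\dim W\leq\frac12\dim U$ such that every random variable $X$ with values in a coset of $U$ satisfies
\[\sum_i\Ent(X+W\mid X+W+W_i)\leq2\lambda\Ent(X).\]
\end{lemma}

\begin{proof}
We first prove the following for any finite vector space $U$ and subspaces $W_i$, by induction on $\dim U$. If weights $\mu_i\geq0$ satisfy
\begin{equation}\label{eBL}
\sum_i\mu_i\dim(W_i\cap W)\leq\dim W\quad\mbox{for all }W\leq U,
\end{equation}
then $\sum_i\mu_i\Ent(X\mid X+W_i)\leq\Ent(X)$. We may discard the $W_i$ which are $0$. Then all $\mu_i\leq1$, and it suffices to treat the vertices of the polytope of weights. At a vertex, either at most one weight is non-zero and the claim is trivial, or equality holds in \eqref{eBL} for some $0\neq W\neq U$. In the latter case \eqref{eBL} holds for the subspaces $W_i\cap W$ of $W$ and for the subspaces $(W_i+W)/W$ of $U/W$. We have
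\[\Ent(X\mid X+W_i)\leq\Ent(X+W\mid X+W+W_i)+\Ent(X\mid X+(W_i\cap W)).\]
By induction the weighted sums of the two terms on the right are at most $\Ent(X+W)$ and $\Ent(X\mid X+W)$. This proves the claim.

Now choose $W\leq U$ maximizing $\sum_i\dim(W_i\cap W)-2\lambda\dim W$. The maximum is non-negative, so $\dim W\leq\frac12\dim U$. By maximality the images of the $W_i$ in $U/W$ satisfy \eqref{eBL} with all weights $1/(2\lambda)$.
\end{proof}

From now on we use the notation of Definition \ref{dset}, and we put
\begin{gather*}
\eta:=\frac1{8\ell},\qquad\theta:=\frac1{32\ell^3},\qquad\beta:=\frac1{2^{10}\ell^4},\qquad\delta:=\beta^2,\\
s_0:=\lceil2\delta p^k/\eta\rceil,\qquad\nu_0:=\lceil\beta\delta p\rceil\leq p-1.
\end{gather*}

A \emph{cell} is a pair $(i,u)$ with $1\leq i\leq n$ and $u\in\F_p^k$. The $n$ cells of a point $y\in G$ are the $(i,\pi_iy)$, and $\cC(Y)$ is the set of all cells of points of $Y$. For $S\subseteq G$ and $a\in R_\nu^S$ put
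\[F_{i,u}(x):=\sum_{y\in S,\ \pi_iy=u}a_y\exp(\eps\,x\cdot y).\]
The \emph{equation} of the cell $(i,u)$ is $F_{i,u}(b_i)=0$. It is linear in $a$. If the equations of a set $J$ of cells have a primitive solution, let $a(S,\nu,J)$ be the first one in some fixed ordering of $R_\nu^S$.

\begin{lemma}\label{lrandom}
With probability at least $1/2$ both of the following hold.
\begin{enumerate}
\item[(a)] $|\cC(Y)|\geq(1-\eta)n|Y|$ for all $Y\subseteq G$ with $|Y|\leq\min\{s_0,2t\}$.
\item[(b)] Let $2\leq|S|\leq2t$, $1\leq\nu\leq\nu_0$, $|J|\leq2t$ and $a=a(S,\nu,J)$. For the indices $i$ not occurring in $J$ there are irreducible varieties $V_i\ni b_i$ with $\sum_i\codim V_i\leq4\beta n\dim S$, such that for each $i$ at most $\delta p^k$ cells $(i,u)$ are \emph{exceptional}. This means that $F_{i,u}$ vanishes at $b_i$ but not on all of $V_i$.
\end{enumerate}
\end{lemma}

Part (a) is lossless expansion by linear maps, the property on which \cite{CI} is based.

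\begin{proof}
For each instance of (a) or (b) we define non-negative integers $c_i$ with $\Pr[c_i\geq c]\leq\beta^c$ for all $c\geq1$.

For (a), sets with one element are trivial. Let $2\leq|S|\leq\min\{s_0,2t\}$. Then $s_0\geq2$, so $|S|\leq4\delta p^k/\eta=\beta\theta p^k$. Let $U$ be the span of $S-S$. Let $c_i$ be the least dimension of a subspace $W_i\leq U$ such that at most $\theta|S|$ pairs $(y,y')\in S^2$ have $y-y'\in\ker\pi_i\setminus W_i$. If $c_i\geq c$, there are at least $(\theta|S|)^c$ sequences of $c$ pairs whose differences are linearly independent and lie in $\ker\pi_i$. The expected number of such sequences is at most $(|S|^2p^{-k})^c$. Markov's inequality gives $\Pr[c_i\geq c]\leq\beta^c$.

For (b), fix $S,\nu,J$. Condition on all $\pi_i$ and on the $b_i$ with $i$ occurring in $J$. This determines $a$, if it exists. For the other $i$, let $c_i$ be the least codimension of an irreducible variety through $b_i$ with at most $\delta p^k$ exceptional cells. The zero set of $F_{i,u}$ is defined by polynomials of degree at most $\nu-1\leq\beta\delta p$. Given $u_1,\ldots,u_c$, build a family of varieties in $c$ steps, starting from $\Fb^{\,r}$. At step $j$, drop the members on which $F_{i,u_j}$ vanishes. Cut each other member by one of the defining polynomials which does not vanish on it, and take the irreducible components. By B\'ezout's inequality the final family has codimension $c$ and total degree at most $(\beta\delta p)^c$. An irreducible variety of dimension $e$ and degree $\Delta$ has at most $\Delta p^e$ points in $G$ (see \cite{HS}). So the family covers at most a fraction $(\beta\delta)^c$ of $G$. On the other hand, if $c_i\geq c$ and the $u_j$ are uniform and independent, then $b_i$ stays covered at each step with conditional probability at least $\delta$. Hence $\Pr[c_i\geq c]\leq\beta^c$.

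In both cases the $c_i$ are independent, and $\mathbb{E}\,2^{c_i}\leq1+2\beta\leq2^{3\beta}$. With $d:=\dim S\geq1$ this gives
\[\Pr\Big[\sum_ic_i>4\beta nd\Big]\leq2^{-\beta nd}.\]
There are at most $p^{(d+1)r+2td}\leq p^{2d(r+t)}$ sets $S$ of dimension $d$, and at most $p(np^k+1)^{2t}$ pairs $(\nu,J)$. By minimality of $k$ we have $\log p^k=O(\ell)$. Also $t\log n\leq t\ell+t\log(n/t)$. So for large $C_0$
\begin{equation}\label{en}
\beta n\geq2(r+t+1)\log p+2t\log(np^k+1)+3.
\end{equation}
Thus, outside an event of probability at most $\sum_{d\geq1}4^{-d}<1/2$, we have $\sum_ic_i\leq4\beta nd$ in every instance. This is (b).

To deduce (a), let $S$ be as in the second paragraph and let $X$ be uniform on $S$. Since $4\beta\leq\theta$, Lemma \ref{lBL} applies with $\lambda=\theta$ and gives a subspace $W$. We have
\begin{align*}
\Ent(X\mid\pi_iX)\leq{}&\Ent(X+W_i\mid\pi_iX)+\Ent(X+W\mid X+W+W_i)\\
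&+\Ent(X\mid X+W,\pi_iX).
\end{align*}
The first term is at most $\log(1+\theta)\leq2\theta$, by the choice of $W_i$ and Jensen's inequality. The second terms add up to at most $2\theta n\ell$. The third is an average of the same quantity over subsets of $S$ of at most half the dimension. After $\ell$ halvings the dimension is $0$. So $\sum_i\Ent(X\mid\pi_iX)\leq4\theta\ell^2n=\eta n$. Finally $|S|-|\pi_iS|\leq|S|\,\Ent(X\mid\pi_iX)$, because $m-1\leq m\log m$ for integers $m\geq1$.
\end{proof}

\section{Universality of the sampling sets}

We can now prove the main result.

\begin{theor}\label{tmain}
The set $\Omega$ of Definition \ref{dset} is universal with probability at least $1/2$. In particular there is an absolute constant $C\geq2$ such that, whenever $k\geq0$ and $p^{k+1}\geq Ct\log^{25}(2t)$, some universal set is a union of at most $C(r+t)\log^5(pt)$ affine subspaces of dimension at most $k$.
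\end{theor}

\begin{proof}
Assume the conclusions of Lemma \ref{lrandom}. Starting from a function that vanishes on $\Omega$, we will repeatedly halve the dimension of its set of frequencies, each time giving up some precision and some equations.

Put $\sigma:=\ell^4/(\delta p^k)$. For $0\leq j\leq\ell$, a \emph{configuration of level $j$} consists of a set $S\subseteq G$ with $1\leq|S|\leq2t$, an integer $\nu$, a primitive $a\in R_\nu^S$ and a set of \emph{erased} cells, such that
\begin{itemize}
\item $\dim S<2^{\ell-j}$ and $(\ell+1-j)\sigma|S|\leq\nu\leq\nu_0$;
\item each point of $S$ has at most $4j\eta n$ erased cells;
\item $a$ solves the equations of all cells which are not erased.
\end{itemize}

Suppose that a non-zero $2t$-sparse function $f$ vanishes on $\Omega$. For $z\in\F_p^k$ we have
\[f(b_i+\pi_i^\top z)=\sum_u\omega^{z\cdot u}\sum_{\pi_iy=u}a_y\omega^{b_i\cdot y},\]
so all the inner sums are $0$. The choice of $k$ gives $2t(\ell+1)\sigma\leq\beta\delta p\leq\nu_0$. By Lemma \ref{lred} there is then a configuration of level $0$.

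In every configuration more than $s_0$ of the $a_y$ are units. Otherwise apply Lemma \ref{lrandom}(a) to the set $Y$ of points with a unit coefficient. At least $(1-2\eta)n|Y|$ cells belong to exactly one point of $Y$, so some point has at least $(1-2\eta)n>n/2$ such cells. As $4j\eta\leq1/2$, one of them is not erased, and its equation fails modulo $\eps$. In particular $|S|\geq2$, and there is no configuration of level $\ell$. It remains to turn a configuration of level $j<\ell$ into one of level $j+1$.

\emph{Splitting the equations.} Every submodule of $R_\nu^S$ has at most $|S|$ generators. By Nakayama's lemma, the equations of the cells which are not erased are generated by those of a set $J$ of at most $|S|$ of these cells. So we may replace $a$ by $a(S,\nu,J)$. Erase all cells whose index occurs in $J$. By \eqref{en} this costs each point at most $2t\leq\eta n$ cells.

Let $U$ be the span of $S-S$ and let $V_i$ be given by Lemma \ref{lrandom}(b). Let $W_i$ be the intersection of $U$ with the subspace that Theorem \ref{tstruct} assigns to $V_i$. If $\codim V_i\geq2^\ell$, take $W_i:=U$ instead, and if $i$ occurs in $J$ take $W_i:=0$. Then
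\[\sum_i\dim W_i\leq8\ell\cdot4\beta n\dim U=\theta n\dim U.\]
Let $\cX$ consist of the exceptional cells and of the cells which belong to more than $|S|/(\delta p^k)$ points of $S$. Then $|\cX|\leq2\delta p^kn\leq\eta ns_0$. Put
\[\nu':=\nu-\ell^4\lfloor|S|/(\delta p^k)\rfloor\geq(\ell-j)\sigma|S|>0.\]
Let $(i,u)$ be a cell which is neither erased nor in $\cX$. Then $F_{i,u}$ vanishes on $V_i$, and $b_i\in V_i$. By Theorem \ref{tstruct}, or trivially if $W_i=U$, every coset $L$ of $W_i$ satisfies
\begin{equation}\label{esplit}
\sum_{y\in S\cap L,\ \pi_iy=u}a_y\exp(\eps\,b_i\cdot y)\equiv0\pmod{\eps^{\nu'}}.
\end{equation}

\emph{Erasing $\cX$.} Start with $Y=\emptyset$. As long as some $y\in S\setminus Y$ has more than $2\eta n$ cells in $\cX\cup\cC(Y)$, add it to $Y$. If $|Y|$ reached $s_0$, we would have
\[|\cC(Y)|<|\cX|+(1-2\eta)ns_0\leq(1-\eta)ns_0,\]
against Lemma \ref{lrandom}(a). So the process stops with $|Y|<s_0$, and $S':=S\setminus Y$ still contains a point with a unit coefficient. Erase $\cX\cup\cC(Y)$. This costs each point of $S'$ at most $2\eta n$ cells. Now \eqref{esplit} holds with $S'$ in place of $S$ for every cell which is not erased.

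\emph{Choosing a coset.} Let $W$ be given by Lemma \ref{lBL} with $\lambda=\theta n$. For each coset $L$ of $W$ which meets $S'$, let $v_L$ be the order of $(a_y)_{y\in S'\cap L}$, and put $w_L:=(\ell-j)\sigma|S'\cap L|$. Fewer than $w_L$ integers lie strictly between $v_L$ and $v_L+w_L$, and $\sum_Lw_L\leq\nu'$. So some integer $v$ with $1\leq v\leq\nu'$ lies in none of these open intervals. Call $L$ \emph{active} if $v_L<v$. Active cosets exist, since some $v_L$ is $0$, and they satisfy $v-v_L\geq w_L$.

Say that an active coset $L$ is \emph{isolated} at $i$ if $L+W_i$ contains no other active coset. Let $X$ be uniform on a set of representatives of the active cosets. The probability that $X+W$ is not isolated at $i$ is at most $\Ent(X+W\mid X+W+W_i)$. Since $\Ent(X)\leq\ell$, Lemma \ref{lBL} gives an active coset $L$ which is isolated at all but at most $2\theta n\ell\leq\eta n$ indices. Erase all cells with one of these indices.

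Let $(i,u)$ be a cell which is still not erased. Add up \eqref{esplit}, with $S'$ in place of $S$, over the cosets of $W_i$ contained in $L+W_i$. The points of $S'$ in $(L+W_i)\setminus L$ lie in cosets which are not active, so their coefficients are $0$ modulo $\eps^v$. Hence the sum over the points of $S'\cap L$ with $\pi_iy=u$ is $0$ modulo $\eps^v$.

So the set $S'\cap L$, the integer $v-v_L$ and the coefficients $\eps^{-v_L}a_y$ form a configuration of level $j+1$. Indeed the dimension is at most $\dim W\leq\frac12\dim S$, we have $v-v_L\geq w_L$, and each point has lost at most $4\eta n$ further cells. This proves the first statement. The second follows, since $\ell\leq2\log(2t)\leq2\log(pt)$.
\end{proof}

Combining the upper and lower bounds gives the staircase.

\begin{theor}\label{tstair}
Let $C$ be as in Theorem \ref{tmain} and put $\Lambda:=C\log^5(pt)$. Let $k\geq0$ be an integer with $p^k\leq t\leq p^{k+1}/(C\log^{25}(2t))$. If $r\geq t$, then
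\begin{align*}
\tfrac14\,p^kr&\leq M(p,r,t)\leq2\Lambda\,p^kr,\\
\tfrac1{10}\,p^{k+1}r&\leq M_0(p,r,t)\leq2\Lambda\,p^{k+1}r.
\end{align*}
If $k=0$, then $\frac12(r+t)\leq M(p,r,t)\leq\Lambda(r+t)$ for every $r\geq1$.
\end{theor}

\begin{proof}
The upper bounds follow from Theorem \ref{tmain}. For $M_0$ we replace each affine subspace by its linear span. The lower bounds follow from Theorem \ref{tlower}. Here $r\geq t\geq2^k$ implies $r-k\geq r/2$, and $k=0$ implies $2t\leq p$.
\end{proof}

\section{Further remarks}\label{sremarks}

The algorithms of \cite{Mo} approximate the Fourier transform of any function within a constant times its best $t$-term error in $\ell^1$. Such a guarantee requires at least a constant times $t\log(e|G|/t)$ linear measurements of any kind \cite[Chapter 11]{FR}. So the sets of Theorem \ref{tstair} cannot have it when $r\geq t$ and $t/p^k$ is much larger than $\Lambda$. In that range exact recovery needs fewer samples than stable recovery, by a factor which reaches $p^{1-o(1)}$.

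The hypothesis of Theorem \ref{tstair} forces $p\geq C\log^{25}(2t)$. For smaller $p$, and $t\leq p^{r/2}$, Theorem \ref{tlower} and \cite{HR} already agree up to a power of $\log(2t)$. We have not tried to optimize the exponents $5$ and $25$.

Two ranges remain open. One is the short interval of $t$ just below each power of $p$. The other is $k\geq1$ with $r$ much smaller than $t$, where our upper bound $p^k(r+t)$ does not match the lower bound $p^k(r-k)+t$. It would also be interesting to reach the sizes of Theorem \ref{tstair} with explicit sets.

\end{document}
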